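\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\begin{document}

\title{The Dimension Limit for Dating Structural Changes\\ in Transformed Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how large the dimension of a transformed factor model can be before a structural change can no longer be dated. A $p$-dimensional Gaussian series is observed at $T$ times through an arbitrary unknown nonsingular transformation, and the loadings of $r\le p/2$ factors change. The limit is set by the number $v=p-r$ of white-noise components. If $T\le v$, no estimator improves on guessing. If $r\to\infty$, however slowly, $T\ge(1+\epsilon)v$ suffices for consistency. For $T-v$ up to a constant multiple of $p$, the minimax dating error is of order $1+T\min(1,\Lambda^{-2})$, where $\Lambda=(T-v)\min(T-v,r)/p$, provided that $r\le p^{3/4}$ or $T-v\ge\epsilon r$. The rate is attained without estimating any loadings. Affine-invariant methods, including canonical correlation analysis, carry no information when $T\le p$, whereas the minimax error is bounded at $T=p$ when $r=\lfloor p^{3/4}\rfloor$. When the whole transformation changes, the critical sample size is given by the signature of the change in covariance.
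\end{abstract}

\section{Introduction}

Factor models describe a large panel of time series through a smaller number of dynamic components. In the tradition of \citet{BT} and \citet{TT}, the transformed factor model of \citet{GT} assumes that an unknown nonsingular transformation splits the panel into serially dependent factors and white noise. The factors need not be pervasive, and the noise may be arbitrarily strong and cross-sectionally correlated. Canonical correlation analysis (CCA) is the natural tool for this model, because canonical correlations do not depend on the transformation.

Most work on structural change in factor models does restrict the cross-section. \citet{BHS} and \citet{DBH} date breaks very accurately when strong factors dominate weakly correlated errors, and the rates of \citet{LZ} depend on the strength of the loadings. \citet{JHG} introduced the change-point problem for transformed factor models and proposed an eigenvalue-ratio criterion based on CCA. Their theorem treats the factor numbers as known and fixed, requires $p=o(T^{1/2})$, and gives an error of $o_p(T)$.

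Related results allow $p$ to be a fraction of $T$, or nearly so. The invariant covariance procedures of \citet{RK} and \citet{DD} need each regime to be longer than $p$, and \citet{WYR} need regimes of length at least of order $p\log T$. For vector autoregressions of rank $r$ with $p\le T/2$, \citet{EKR} detect a change whose squared Frobenius norm exceeds a multiple of $rp/T$. Their constant depends on the covariance matrices, and their condition does not improve when more factors take part in the change.

How high, then, can the dimension be? CCA with $m$ lags degenerates once a regime is shorter than $(m+1)p$. When $T\le p$, any data matrix of full rank can be transformed into any other, which suggests that nothing can be learned. We show that neither obstacle is the true limit.

We obtain three results. First, the limit is $T=p-r$, and we find the minimax dating error above it, with no logarithmic factors, apart from one range of parameters specified in Theorem~\ref{t1}. Second, we construct two polynomial-time estimators that together attain this rate. They estimate neither loadings nor factor numbers, and one of them also covers serially correlated idiosyncratic components, a case left open by \citet{JHG}. Third, we show that the invariance principle behind CCA can cost the entire sample: there are models in which every invariant estimator has error of order $T$ while the minimax error is bounded.

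Several ingredients have precedents. Stein showed that procedures invariant under the full linear group need not be minimax; see \citet[Section 8.5]{LR}. Reducing the dimension before whitening appears in \citet{LJW}, pooled whitening in \citet{BHPZ}, Frobenius-norm comparison in \citet{LC}, and projection on an independently estimated direction in \citet{WYR}. \citet{GW} eliminate a regression nuisance parameter by passing to a null space. Stationary subspaces were studied by \citet{SSA}. Our lower bound uses random rotations, as in \citet{OMH}, and a covariance analogue of the Gaussian cloning of \citet{BBH}.

Section~\ref{s2} presents the model and the estimators, and Section~\ref{s3} states the theorems. Section~\ref{s4} works out two examples, and Section~\ref{s5} lists what remains open. All proofs of the theorems are in the Appendix.

For a matrix $H$, we write $\|H\|_2$ and $\|H\|_F$ for the spectral and Frobenius norms, $\|H\|_1$ for the sum of the absolute entries, and $\mathcal M(H)$ for the column space. We put $\sym H=(H+H^\top)/2$. Lists of matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$. The $e_t$ are standard basis vectors, and $|\xi|_a=(\E|\xi|^a)^{1/a}$. Minima and maxima are denoted by $\wedge$ and $\vee$, and $x_+=x\vee0$.

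\section{Methodology}\label{s2}

\subsection{Model framework}

Let $i=1$ for $t\le k_0$ and $i=2$ for $t>k_0$. The model of \citet{JHG} is
\begin{equation}\label{jhg}
y_t=\widetilde L_1^{(i)}f_t^{(i)}+\widetilde L_2^{(i)}\varepsilon_t^{(i)},\qquad 1\le t\le T,
\end{equation}
with $r_i$ factors and $p-r_i$ white-noise components, all standardized, and with $\widetilde L^{(i)}=(\widetilde L_1^{(i)},\widetilde L_2^{(i)})$ nonsingular. We take the noise to be Gaussian and independent of the factors. They carry out estimation in the \emph{standardized model}, where $\widetilde L^{(i)}=\Sigma^{1/2}L^{(i)}$ and $L^{(i)}=(L_1^{(i)},L_2^{(i)})$ is orthogonal. There the covariance matrix $\Sigma$ is constant, so the change is visible only through the dynamics.

We use the more general form
\begin{equation}\label{model}
y_t=A\eta_t,\qquad \eta_t=(x_t^\top,\varepsilon_t^\top)^\top .
\end{equation}
Here $A$ is any nonsingular $p\times p$ matrix, $x_t\in\mathbb R^s$ carries the dynamics and the change, and the $\varepsilon_t$ are i.i.d.\ $N(0,I_{p-s})$ and independent of $(x_t)$. The standardized model has this form with $s\le r_1+r_2$: take for $x_t$ the coordinates of $\Sigma^{-1/2}y_t$ in $\mathcal M(L_1^{(1)})+\mathcal M(L_1^{(2)})$. The choice $s=p$ covers (\ref{jhg}) in general, as well as serially correlated idiosyncratic components.

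Fix a maximal lag $m\ge1$ and a trimming constant $\gamma\in(0,1/2)$. Both estimators begin by keeping only the first $d\le p\wedge(T-1)$ series. Let $z_t\in\mathbb R^d$ be the retained part of $y_t$, let $Y_d=(z_1,\dots,z_T)$, and put $q=T-d$. This is the only step that is not invariant under nonsingular transformations.

\subsection{Estimation of the change point from the null space}

Let $R=I_T-Y_d^\top(Y_dY_d^\top)^{-1}Y_d$ be the projection on the $q$-dimensional null space of $Y_d$, and let $\mathring R=R-(q/T)I_T$. For symmetric $T\times T$ matrices $D$ and $E$, define
\[
Q(D,E)=\frac{T^2}{q^2}\Big\{\tr(\mathring RD\mathring RE)-\frac1q\tr(RD)\tr(RE)\Big\}.
\]
For $m\le k\le T$, put
\[
D_{k,h}=\sum_{t=m+1}^T\Big(1\{t\le k\}-\frac{k-m}{T-m}\Big)\sym(e_te_{t-h}^\top),\qquad
\widehat G(k)=\sum_{h=0}^mQ(D_{k,h},D_{k,h}).
\]
The \emph{null-space estimator} $\widehat k_{\rm N}$ maximizes $\widehat G$.

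To interpret it, write $R=WW^\top$, where $W$ has $q$ orthonormal columns. The rows of $W$ form a $q$-dimensional time series, and $W^\top D_{k,h}W$ is the CUSUM of its lag-$h$ autocovariances. Thus $\widehat G(k)$ is a bias-corrected squared norm of these CUSUMs. It remains informative when $q/T\to0$.

\subsection{Estimation of the change point with held-out windows}

Suppose that $d\le(1-\epsilon)T$, where $0<\epsilon\le\gamma$. Let $\ell=\lfloor\epsilon T/18\rfloor$, which we take to exceed $m$. Define the blocks $I_j=(j\ell,(j+1)\ell]$ and the lists
\[
X_t=\big(\sym(z_tz_{t-h}^\top)\big)_{0\le h\le m}.
\]
For each integer $j$ with $4\le j\le T/\ell-5$, proceed as follows.
\begin{enumerate}
\item Let $G_j$ be the inverse of the average of $z_tz_t^\top$ over all $t$ outside $I_{j-4}\cup\dots\cup I_{j+4}$.
\item Let $\widehat\Delta_j$ be the average of $X_t$ over $I_{j-3}$ minus its average over $I_{j+3}$.
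\item On the window $J_j=I_{j-1}\cup I_j\cup I_{j+1}$, put $\xi_t=\langle G_j\widehat\Delta_jG_j,X_t\rangle$, with products taken lag by lag. Let $\bar\xi$ be the average of the $\xi_t$, and put $U_j(k)=\sum_{t\in J_j,\,t\le k}(\xi_t-\bar\xi)$ for $k\in J_j$.
\end{enumerate}
The \emph{held-out estimator} $\widehat k_{\rm H}$ is the value of $k$ in a pair $(j,k)$ that maximizes $U_j(k)$.

\section{Theoretical Properties}\label{s3}

Fix $K\ge2$ and $\rho\in(0,1/4]$. For $t>m$, let $\Gamma_t=(\sym\E\eta_t\eta_{t-h}^\top)_{0\le h\le m}$.

\begin{assumption}\label{a1}
The vector $(x_1^\top,\dots,x_T^\top)^\top$ is centered Gaussian, and its covariance matrix has eigenvalues in $[1/K,K]$. Moreover, $\|\E x_tx_u^\top\|_2\le K\exp(-|t-u|/K)$ for all $t,u$.
\end{assumption}

\begin{assumption}\label{a2}
The change point satisfies $\gamma T\le k_0\le(1-\gamma)T$. We have $\Gamma_t=\Gamma^{(1)}$ for $t\le k_0$ and $\Gamma_t=\Gamma^{(2)}$ for $t>k_0+m$.
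\end{assumption}

Write $\Delta=(\Delta_h)_{0\le h\le m}=\Gamma^{(1)}-\Gamma^{(2)}$.

\begin{assumption}\label{a3}
For some $h$, one of $\Delta_h$ and $-\Delta_h$ has at least $r$ eigenvalues not smaller than $\rho$. In addition, $s\le Kr$.
\end{assumption}

No condition is placed on $A$. Assumption~\ref{a1} covers uniformly stable, nondegenerate Gaussian VAR factors. Assumption~\ref{a2} leaves the autocovariances that straddle $k_0$ unspecified. Assumption~\ref{a3} says that $r$ directions take part in the change; Example~1 derives it from separation of the loading spaces.

Let $\mathcal R=\inf_{\widehat k}\sup\E|\widehat k-k_0|$, where the infimum is over all estimators and the supremum is over all models (\ref{model}) satisfying Assumptions~\ref{a1}--\ref{a3}. Put
\[
v=p-r,\qquad w=(T-v)_+,\qquad \Lambda=\frac{w\,(w\wedge r)}{p}.
\]

\begin{theorem}\label{t1}
Let $1\le r\le p/2$ and $\epsilon\in(0,1]$. There are an absolute constant $c_0>0$ and constants $c,C>0$, depending only on $K,m,\gamma,\rho,\epsilon$, with the following properties.
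\begin{enumerate}
\item[(i)] If $T\le v$, then $\mathcal R\ge(1/2-\gamma)T-1$.
\item[(ii)] If $T>v$ and $\rho^2w\le c_0p$, then $1+\mathcal R\ge cT\min(1,\Lambda^{-2})$.
\item[(iii)] If $T>v$, and either $r\le p^{3/4}$ or $w\ge\epsilon r$, then $\mathcal R\le C\{1+T\min(1,\Lambda^{-2})\}$.
\end{enumerate}
The bound in (iii) is trivial for bounded $\Lambda$. Otherwise it is attained by $\widehat k_{\rm N}$ or $\widehat k_{\rm H}$ with $d=p\wedge(v+\lceil w/2\rceil)$.
\end{theorem}

\begin{remark}
The guess $\widehat k=T/2$ has risk at most $(1/2-\gamma)T$, so in case (i) the data are of no use. Where (ii) and (iii) both apply, $T$ is of order $p$, and
\[
1+\mathcal R\asymp
\begin{cases}
1+\min\{p,\;p^3/(T-v)^4\}, & v<T\le p,\\[1mm]
1+\min\{p,\;p^3/(r^2(T-v)^2)\}, & T>p.
\end{cases}
\]
In particular, the error is of order $1+p/r^2$ when $T-v$ is proportional to $p$.
\end{remark}

\begin{remark}
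Let $T\to\infty$ and $r\to\infty$, with $r\le p^{3/4}$. Then $k_0/T$ can be estimated consistently, uniformly over the class, if and only if
\[
\frac{T-p+r}{p/r+\sqrt p}\to\infty .
\]
Indeed, this condition is equivalent to $\Lambda\to\infty$. If $\Lambda$ is bounded along a subsequence, then $w/p\to0$ along it, so (i) or (ii) applies.
\end{remark}

The upper bound follows from a result that does not need Assumption~\ref{a3}. Define
\[
\delta_d=\min_{B\in\mathbb R^{p\times d},\;B^\top B=I_d}\ \sum_{h=0}^m\|B^\top\Delta_hB\|_F^2 .
\]
This is the part of the change that survives in every $d$-dimensional subsystem. Under Assumption~\ref{a3}, Cauchy's interlacing theorem gives
\begin{equation}\label{inter}
\delta_d\ge\rho^2(d-v)_+ .
\end{equation}

\begin{theorem}\label{t2}
Suppose that Assumptions~\ref{a1} and \ref{a2} hold and that $\delta_d>0$. There are $c,C>0$, depending only on $K,m,\gamma$ and, in (ii), on $\epsilon$, with the following properties.
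\begin{enumerate}
\item[(i)] If $s^2\le cT(q\wedge\delta_d)$, then
\[
\E|\widehat k_{\rm N}-k_0|\le C\Big\{\frac{T^3}{q^2\delta_d^2}+\Big(\frac s{\delta_d}\Big)^{1/2}\Big\}.
\]
\item[(ii)] If $d\le(1-\epsilon)T$, then for every $s\le p$,
\[
\E|\widehat k_{\rm H}-k_0|\le C\Big\{\frac{d^2}{T\delta_d^2}+\frac1{\delta_d}+\Big(\frac s{\delta_d}\Big)^{1/2}\Big\}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{t2} explains the form of $\Lambda$. Keeping $d$ series leaves a null space of dimension $T-d$ and at least $d-v$ changed directions. Accuracy depends on the product of these two numbers. Their sum is $w$, and the second cannot exceed $r$.

Call an estimator \emph{invariant} if it is unchanged when all observations are multiplied by the same nonsingular matrix. Every function of the sample canonical correlations is invariant.

\begin{theorem}\label{t3}
Suppose that for each $k_0\in[\gamma T,(1-\gamma)T]$ the law of $(\eta_t)$ is known and satisfies Assumption~\ref{a1}, so that only $A$ and $k_0$ are unknown. Then
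\[
\sup_{A,k_0}\E|\widehat k-k_0|\ge(1/2-\gamma)T-1
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] The estimator is arbitrary, and for some matrix $B$ of rank at least $T$ the law of $(B^\top\eta_t)_{t\le T}$ does not depend on $k_0$.
\item[(ii)] The estimator is invariant and $T\le p$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $T=p$ and $r=\lfloor p^{3/4}\rfloor$, or $T=\lceil0.51p\rceil$ and $r=\lfloor p/2\rfloor$. In both cases every invariant estimator has error of order $T$, while Theorem~\ref{t1} gives $\mathcal R=O(1)$.
\end{remark}

\section{Examples}\label{s4}

\noindent\textbf{Example 1 (Rotation of the loadings).}
Consider the standardized model with $r_1=r_2=r\le p/2$. Let one stationary factor process satisfying Assumption~\ref{a1} run through the whole sample, with $\sym\E f_tf_{t-1}^\top\succeq\rho_0I_r$ for some $\rho_0>0$. Suppose that all principal angles between the two loading spaces have sine at least $\beta>0$. Then $\mathcal M(L_1^{(2)})^\perp$ contains an $r$-dimensional subspace on which $\|L_1^{(1)\top}b\|\ge\beta\|b\|$. Hence Assumption~\ref{a3} holds with $h=1$ and $\rho=\rho_0\beta^2\wedge\frac14$.

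Let the columns of $B$ span $\mathcal M(L_1^{(1)}-L_1^{(2)})^\perp$, which has dimension at least $p-r$. The series $B^\top\Sigma^{-1/2}y_t$ has the same loadings and noise covariance in both regimes. By Theorem~\ref{t3}(i), the change cannot be dated uniformly over the transformation if $T\le p-r$. By Theorem~\ref{t1}(iii), it can be dated with error $O(1+p/r^2)$ if $T\ge(1+\epsilon)(p-r)$. Thus, when $r\to\infty$, the threshold $p-r$ is sharp for each such model, and not only for the least favorable one.

\medskip
\noindent\textbf{Example 2 (Change of the whole transformation).}
Let $s=p$, and let $\eta_t$ itself follow (\ref{jhg}) and satisfy Assumptions~\ref{a1} and \ref{a2}, with $r_1+r_2=o(p)$. Suppose that the covariance change $\Delta_0$ has $n_+$ eigenvalues at least $\rho$ and $n_-=p-n_+$ eigenvalues at most $-\rho$. Put $v_0=n_+\wedge n_-$.

Form $v_0$ disjoint pairs of orthonormal eigenvectors $b_+,b_-$, with eigenvalues $\lambda_+>0>\lambda_-$. The vectors $\lambda_+^{-1/2}b_++|\lambda_-|^{-1/2}b_-$ span a $v_0$-dimensional space on which the form $\Delta_0$ vanishes. On the part of this space orthogonal to both factor loading spaces, the series is i.i.d.\ throughout the sample. So Theorem~\ref{t3}(i) applies when $T\le v_0-r_1-r_2$.

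Conversely, interlacing gives $\delta_d\ge\rho^2(d-v_0)_+$. Theorem~\ref{t2}(ii) with $d=v_0+\lfloor\epsilon p/2\rfloor$ then gives bounded error whenever $T\ge v_0+\epsilon p$ and $p$ is large. The passage from no information to bounded error therefore occurs at
\[
T=\min(n_+,n_-)+o(p).
\]
The threshold depends on the signs of the eigenvalues of $\Delta_0$, and not on their sizes.

\section{Conclusion}\label{s5}

When the transformation is unrestricted, a structural change cannot be dated until the sample size exceeds the dimension of every subsystem that the change leaves intact. When many factors change, little more than this is needed. The resulting sample size can be well below $p$, where no invariant method works.

The results have limits. They concern Gaussian series with one change. The upper bound of Theorem~\ref{t1} is not proved when both $r>p^{3/4}$ and $T-v=o(r)$, and no optimality is claimed when $\rho^2w>c_0p$. Near the threshold, the choice of $d$ uses $r$, and the least favorable transformations are ill-conditioned. Adaptation to $r$, and the effect of a known bound on the condition number of $A$, remain open.

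\appendix
\section*{Appendix: Mathematical Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The constants $c,C>0$ may vary from line to line. Haar measure on $SO(n)$, $n\ge3$, with the Frobenius metric, satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(f^2)\le2\kappa\E\|\nabla f\|^2$ with $\kappa=C/n$ \citep[Chapter 5]{Meckes}. A Gaussian measure with covariance at most $KI$ satisfies it with $\kappa=K$. For locally Lipschitz $f$, this inequality implies
\begin{align}
|f-\E f|_a&\le C_a\,\kappa^{1/2}\,\big|\|\nabla f\|\big|_a\qquad(a\ge2),\label{poin}\\
\E\exp(f-\E f)&\le\E\exp(\kappa\|\nabla f\|^2);\label{bg}
\end{align}
see \citet{AS} and \citet[Theorem 2.1]{BG}. In particular, if $z$ is centered Gaussian with covariance at most $KI$, then
\begin{equation}\label{quad}
|z^\top Hz-\E z^\top Hz|_4\le CK\|H\|_F .
\end{equation}

\begin{lemma}\label{gram}
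Let $Z$ be a centered Gaussian $d\times n$ matrix whose entries have a joint covariance with eigenvalues in $[1/K,K]$. Let $d\le(1-\epsilon)n$ and $j=\lfloor\epsilon n/4\rfloor\ge1$. Then $\|ZZ^\top/n\|_2$ and $\|(ZZ^\top/n)^{-1}\|_2$ have $L^j$ norms at most $C(K,\epsilon)$.
\end{lemma}

\begin{proof}
The first bound follows by Anderson's inequality from the case of i.i.d.\ $N(0,K)$ entries. For the second we use an averaging argument from smoothed analysis; compare \citet{BC}.

For a unit vector $b$, the reciprocal of $b^\top(ZZ^\top)^{-1}b$ is the squared distance from $Z^\top b$ to the span of $\{Z^\top b':b'\perp b\}$. Given the latter vectors, $Z^\top b$ is Gaussian with covariance at least $I/K$. By Anderson's inequality, the squared distance stochastically dominates $\chi^2_{n-d+1}/K$. Since $\E(\chi^2_\nu)^{-j}\le(\nu-2j)^{-j}$, we get
\[
\E\{b^\top(ZZ^\top)^{-1}b\}^j\le\{2K/(\epsilon n)\}^j .
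\]
Now average over a uniform $b$. For $H\succeq0$,
\[
\E_b(b^\top Hb)^j\ge\|H\|_2^j\prod_{i=0}^{j-1}\frac{2i+1}{d+2i}\ge\|H\|_2^j\,\frac{j!}{n^j}\ge(\epsilon\|H\|_2/24)^j .\qedhere
\]
\end{proof}

\begin{lemma}\label{haar}
Let $W$ be a uniformly distributed $n\times q$ matrix with orthonormal columns, $n\ge3$. For fixed $a\ge2$ and any $n\times n$ matrix $S$,
\begin{gather*}
\big|\|SW\|_F\big|_a\le C\sqrt{q/n}\,\|S\|_F,\qquad
\big|\|W^\top SW\|_F\big|_a\le\frac Cn\big(q\|S\|_F+\sqrt q\,|\tr S|\big),\\
\big|\|W^\top SW\|_2\big|_a\le C\sqrt{q/n}\,\|S\|_2+|\tr S|/n .
\end{gather*}
The first bound holds for every $S$ with $n$ columns.
\end{lemma}

\begin{proof}
The case $q=n$ is trivial. Otherwise $W$ consists of columns of a Haar matrix in $SO(n)$. Distinct columns $b_1,b_2$ satisfy
\[
\E\|Sb_1\|^2=\frac{\|S\|_F^2}n,\qquad
\E(b_1^\top Sb_2)^2\le\frac{\|S\|_F^2}{n(n-1)},\qquad
\E(b_1^\top Sb_1)^2\le\frac{2\|S\|_F^2+(\tr S)^2}{n^2}.
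\]
These give the first two bounds for $a=2$. The two gradients are at most $\|S\|_F$ and $\|SW\|_F+\|S^\top W\|_F$, so (\ref{poin}) extends the bounds to all $a$.

For unit vectors $b,b'\in\mathbb R^q$, the function $b^\top W^\top SWb'$ has mean $b^\top b'\tr S/n$ and is $2\|S\|_2$-Lipschitz. By (\ref{bg}), it is sub-Gaussian with variance proxy $C\|S\|_2^2/n$. A union bound over two $1/4$-nets of size at most $9^q$ gives the third bound.
\end{proof}

\begin{lemma}\label{loc}
Let $U$ be a process on a finite integer interval, and let $\bar U=U-\E U$ satisfy $|\bar U(k)-\bar U(l)|_4\le\sigma|k-l|^{1/2}$ for all $k,l$. Then for each $l$,
\begin{equation}\label{max}
\Big|\max_{|k-l|\le n}|\bar U(k)-\bar U(l)|\Big|_4\le C\sigma\sqrt n .
\end{equation}
If also $\E\{U(k)-U(k_0)\}\le-\mu|k-k_0|$ whenever $|k-k_0|\ge n_0$, where $\mu>0$, then a maximizer $\widehat k$ of $U$ satisfies $\E|\widehat k-k_0|\le C(n_0+\sigma^2/\mu^2)$.
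\end{lemma}

\begin{proof}
Split each increment into dyadic pieces. There are at most $Cn2^{-i}$ pieces of length $2^i$, and their maximum has $L^4$ norm at most $C(n2^{-i})^{1/4}\sigma2^{i/2}$. Summing over $2^i\le n$ proves (\ref{max}).

Since $U(\widehat k)\ge U(k_0)$, Markov's inequality gives $\mathbb P(n\le|\widehat k-k_0|<2n)\le C\sigma^4/(\mu^4n^2)$ for $n\ge n_0$. Multiply by $2n$ and sum over $n=2^i(n_0+\sigma^2/\mu^2)$, $i\ge0$.
\end{proof}

\begin{lemma}\label{red}
It suffices to prove Theorem~\ref{t2} when $p=d$ and $A=I$, with $\delta=\|\Delta\|^2$ in place of $\delta_d$. In that case $\delta\le Cs$, and
\begin{equation}\label{seam}
\Gamma_t=\Gamma^{(2)}+1\{t\le k_0\}\Delta+\Theta_t,\qquad\sum_t\|\Theta_t\|\le C\sqrt s .
\end{equation}
\end{lemma}

\begin{proof}
Write $z_t=A_dB^\top\eta_t$, with $A_d$ nonsingular and $B^\top B=I_d$. Neither estimator depends on $A_d$. The space $\mathcal M(B)$ meets the span of the last $p-s$ coordinates in dimension at least $d-s$. Choose the last $(d-s)_+$ columns of $B$ in this intersection. Then $B^\top\eta_t$ has the form (\ref{model}) with $s\wedge d$ in place of $s$. It satisfies Assumptions~\ref{a1} and \ref{a2}, and its squared jump is at least $\delta_d$. The hypotheses and bounds of Theorem~\ref{t2} are monotone in $s$ and $\delta_d$, which proves the reduction.

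The matrices in $\Delta$ and $\Theta_t$ have bounded spectral norm and vanish outside the leading $s\times s$ block. At most $m$ of the $\Theta_t$ are nonzero. This gives the remaining claims.
\end{proof}

For the lower bounds, fix two dates $k<k'$ and let $Z=(\eta_1,\dots,\eta_T)$. Let $\tau(Z)$ be the infimum, over random nonsingular $A$ independent of $Z$, of the total variation distance between the laws of $AZ$ under the two dates. Averaging over $A$ and using Le Cam's two-point inequality, we have for every estimator
\begin{equation}\label{lecam}
\sup_{A,\;k_0\in\{k,k'\}}\E|\widehat k-k_0|\ge\tfrac12(k'-k)\{1-\tau(Z)\}.
\end{equation}
Clearly $\tau(Z)\le\tau(A_0Z)$ for any nonsingular $A_0$ independent of $Z$.

\begin{lemma}\label{mask}
Split the rows of $Z$ into blocks $Z_1,Z_2$, and let $R_1$ be the projection on the null space of $Z_1$. Then $\tau(Z)$ is at most the total variation distance between the two laws of $(Z_1,Z_2R_1)$. If $Z_1$ has rank $T$ almost surely, then $\tau(Z)\le\tau(Z_1)$.
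\end{lemma}

\begin{proof}
Let $A$ map $(Z_1,Z_2)$ to $(Z_1,Z_2+\lambda GZ_1)$, where $G$ is an independent standard Gaussian matrix. The second block equals $Z_2R_1+(\lambda G+Z_2Z_1^+)Z_1$, where $Z_1^+$ is the pseudoinverse. Given $Z$, the total variation distance between $\lambda G+Z_2Z_1^+$ and $\lambda G$ tends to zero as $\lambda\to\infty$. By dominated convergence, under either date the law of $AZ$ is within $o(1)$ of that of $(Z_1,Z_2R_1+\lambda GZ_1)$. This is a randomization of $(Z_1,Z_2R_1)$, which proves the first claim.

For the second, apply the first to $(A_1Z_1,Z_2)$, for which $R_1=0$, and take the infimum over $A_1$.
\end{proof}

We next define the \emph{paired model}. Let $\phi=2\rho\le1/2$. Group $2r$ coordinates into $r$ pairs, each consisting of a leader and a follower. Assign each pair to one of the two regimes. During that regime, the follower at time $t$ equals $\phi$ times its leader at time $t-1$ plus an independent $N(0,1-\phi^2)$ innovation. All other entries of $Z$ are i.i.d.\ standard normal.

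The covariance of $Z$ has eigenvalues in $\{1,1\pm\phi\}$, correlations vanish beyond lag one, and $\Delta_1$ has $r$ eigenvalues equal to $\rho$. Thus Assumptions~\ref{a1}--\ref{a3} hold with $s=2r$. If the pairs are divided equally, this is the standardized model with $r_1=r_2=r$, orthogonal loading spaces, and the same VAR(1) law in both regimes.

\begin{lemma}\label{pair}
There are absolute constants $c,C>0$ with the following property. In the paired model, if $T\ge p\ge4$, $\theta:=\phi^2w/p\le c$ and $k'=k+n$, then
\[
\tau(Z)\le0.1+C\theta r\sqrt{n/T}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: masking.} Since $T\ge p$, we have $w\ge r$. Put $p'=p\wedge4w$ and $N=T-p+p'$. Then $p'\ge2r\vee4$ and $N\le5w$. Considering separately the cases $p'=4w$ and $p'=p$ (where $N=T$), we obtain
\begin{equation}\label{theta}
\phi^2N/T\le5\theta,\qquad\phi^2N^2/T\le7\theta p' .
\end{equation}
Let $Z_1$ consist of $p-p'$ unpaired rows, and let $Z_2$ consist of the other rows. Let $W$ be a uniformly chosen orthonormal basis of the null space of $Z_1$. It is a uniform $T\times N$ frame, independent of $Z_2$. Let $O$ be an independent Haar matrix in $SO(p')$. By Lemma~\ref{mask} applied to $(Z_1,OZ_2)$, it suffices to bound the expected distance between the two laws of $V=OZ_2W$ given $W$.

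Let $S_1,S_2,S_3$ be the sums of $e_te_{t-1}^\top$ over $(1,k]$, $(k,k']$ and $(k',T]$. Let $\Phi_j$ be the $p'\times p'$ matrix with a one in position (follower, leader) for each pair active on the $j$th interval, and zeros elsewhere. Only $\Phi_2$ depends on which date is true. Given $O$ and $W$, the matrix $V$ is centered Gaussian with covariance $I+H_1+H_2+H_3$, where
\[
H_j=2\phi\sym(O\Phi_jO^\top\otimes B_j),\qquad B_j=W^\top S_jW .
\]
Put $L=\lfloor T/n\rfloor$ and $(l_1,l_2,l_3)=(1,L,1)$. Each $S_j$ has trace zero and norm at most one, and $\sum_jl_j\|S_j\|_F^2\le2T$. By Lemma~\ref{haar}, (\ref{theta}) and Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{good}
\phi^2\max_j\|B_j\|_2^2\le C\theta,\qquad\phi^2\sum_jl_j\|B_j\|_F^2\le C\theta p' .
\end{equation}
Fix such a $W$. For small $\theta$ we have $\|3H_j\|_2\le1/2$.

\emph{Step 2: separating the middle interval.} Given $O$, let $V_j\sim N(0,I+3H_j)$ be independent. Then $V$ has the law of $(V_1+V_2+V_3)/\sqrt3$. Let $\nu$ be the product of the law of $(V_1,V_3)$ and a standard Gaussian law for $V_2$. It is the same under both dates. Fix either date, and let $\mathcal K$ be the Kullback--Leibler divergence of the law of $(V_1,V_3,V_2)$ from $\nu$. By Pinsker's inequality and the triangle inequality, it suffices to prove
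\begin{equation}\label{kl}
\mathcal K\le C\theta^2r^2/L .
\end{equation}

Let $\mathbb P$ be the joint law of $V_1,V_3$ and $L$ copies of $V_2$ that are independent given $O$. Let $\mathbb Q$ be the standard Gaussian law on the same space. Expand $\mathrm{KL}(\mathbb P\|\mathbb Q)$ by the chain rule, starting with $(V_1,V_3)$. The first copy contributes $\mathcal K$. Each later copy contributes at least $\mathcal K$, by exchangeability and convexity of the divergence. Hence
\[
L\mathcal K\le\mathrm{KL}(\mathbb P\|\mathbb Q)\le\log\int\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2d\mathbb Q
=\log\E\prod_j\det(I-9H_jH_j')^{-l_j/2}.
\]
Here $H_j'$ is built from an independent copy $O'$ of $O$, and the equality is a Gaussian integral.

\emph{Step 3: the average over rotations.} By the power series of $\log\det$, the logarithm of the last product is at most $\psi+C\sum_jl_j\|H_jH_j'\|_F^2$, where $\psi=\frac92\sum_jl_j\tr(H_jH_j')$.

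The matrix $\Omega=O^\top O'$ is Haar. Let $\zeta$ be the Frobenius norm of its $2r\times2r$ block on the paired coordinates. Then $\zeta$ is $1$-Lipschitz and $\E\zeta^2=4r^2/p'$. The product $H_jH_j'$ is a sum of four terms
\[
\phi^2\,(O\Phi\Omega\Phi'O'^\top)\otimes BB',\qquad \Phi,\Phi'\in\{\Phi_j,\Phi_j^\top\},\quad B,B'\in\{B_j,B_j^\top\}.
\]
Since $\|\Phi\Omega\Phi'\|_F\le\zeta$, (\ref{good}) gives $\sum_jl_j\|H_jH_j'\|_F^2\le C\theta^2p'\zeta^2$.

The function $\tr(\Phi\Omega\Phi'\Omega^\top)$ has mean $\tr\Phi\tr\Phi'/p'=0$ and gradient at most $2\zeta$. Also $|\tr(BB')|\le\|B_j\|_F^2$. Therefore $\E\psi=0$ and $\|\nabla\psi\|\le C\theta p'\zeta$. The Cauchy--Schwarz inequality and (\ref{bg}), applied to $2\psi$, now give
\[
L\mathcal K\le\log\E\exp(a\zeta^2),\qquad a=C\theta^2p' .
\]
Apply (\ref{bg}) once more, to $a\zeta^2$. For small $\theta$ we have $4\kappa a\le1/2$, so
\[
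\E\exp(a\zeta^2)\le\exp(a\E\zeta^2)\,\E\exp(a\zeta^2/2)\le\exp(a\E\zeta^2)\{\E\exp(a\zeta^2)\}^{1/2}.
\]
Thus $L\mathcal K\le2a\E\zeta^2\le C\theta^2r^2$, which is (\ref{kl}).
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t2}(i).}
Apply Lemma~\ref{red}. We may assume $q\delta\ge C_1T$ for a large constant $C_1$, since otherwise the bound is trivial. Then $T$ is large. From $\delta\le Cs$ and $s^2\le cT\delta$ we get $N:=T-s\ge T/2$.

Let $F=(x_1,\dots,x_T)$ and $\widehat\Sigma=FF^\top/T$. A linear change of $x_t$, which alters $K$ and $\delta$ only by constant factors, makes $\E\widehat\Sigma=I_s$. By Lemma~\ref{gram}, $\|\widehat\Sigma\|_2$ and $\|\widehat\Sigma^{-1}\|_2$ have bounded moments of any fixed order. This also justifies the Gaussian calculus below: replace $\widehat\Sigma$ by $\widehat\Sigma+\lambda I$ and let $\lambda\downarrow0$.

Put $P=F^\top\widehat\Sigma^{-1}F/T$, $\Pi=I-P$ and $\mathring P=P-(s/T)I$. Since $|P_{tu}|\le\|x_t\|\|x_u\|\|\widehat\Sigma^{-1}\|_2/T$, for fixed $a$ and nonrandom $H$ we have
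\begin{equation}\label{entry}
|\tr(PH)|_a\le C\|H\|_1s/T .
\end{equation}
Fix $k,l$, and let $n=|k-l|$. Then $\widehat G(k)-\widehat G(l)=\sum_hQ(D,E)$, where $D=D_{k,h}-D_{l,h}$ and $E=D_{k,h}+D_{l,h}$. Both matrices have trace zero, and
\[
\|D\|_1\le2n,\quad\|D\|_F^2\le2n,\quad\|E\|_2\le2,\quad\|E\|_1\le2T,\quad\|DE\|_1\le4n .
\]

\emph{Step 1: averaging over the white noise.} The other $d-s$ rows of $Y_d$ are standard Gaussian. Given $F$, the range of $R$ is therefore a uniform $q$-dimensional subspace of the range of $\Pi$. Put $\Xi=R-(q/N)\Pi$, so that $\mathring R=\Xi-(q/N)\mathring P$ and $\E(\Xi\mid F)=0$. Orthogonal invariance, together with $\tr\Xi=0$ and $\|\Xi\|_F^2=q(N-q)/N$, gives
\[
\E(\Xi_{tu}\Xi_{t'u'}\mid F)=\omega\Big(\Pi_{tt'}\Pi_{uu'}+\Pi_{tu'}\Pi_{ut'}-\frac2N\Pi_{tu}\Pi_{t'u'}\Big),\qquad\omega=\frac{q(N-q)}{N(N-1)(N+2)} .
\]
Since $\tr(\Pi D)=-\tr(PD)$, and likewise for $E$, it follows that
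\begin{equation}\label{cond}
\E\{Q(D,E)\mid F\}=\frac{T^2}{N^2}\tr(\mathring PD\mathring PE)+\alpha_1\tr(\Pi D\Pi E)+\alpha_2\tr(PD)\tr(PE),
\end{equation}
where
\[
\alpha_1=\frac{T^2\omega}{q^2}\Big(1-\frac2N-\frac2q\Big),\qquad
\alpha_2=\frac{T^2}{q^2}\Big\{\omega\Big(1+\frac2{qN}\Big)-\frac q{N^2}\Big\}.
\]
Because $\omega=qN^{-2}\{1+O(q/N)\}$, we have $|\alpha_1|\le C/q$ and $|\alpha_2|\le C/T$.

\emph{Step 2: the drift.} The second term in (\ref{cond}) is $O(n/q)$. By (\ref{entry}), the third has mean $O(ns^2/T^2)$. Replacing $\mathring P$ by $P$ in the first changes its mean by the same order. Next,
\[
\tr(PDPE)=\frac1T\sum_{t,u}D_{tu}\,x_t^\top Mx_u,\qquad M=\widehat\Sigma^{-1}\frac{FEF^\top}T\widehat\Sigma^{-1}.
\]
Two Gaussian integrations by parts give
\[
\E(x_{it}x_{ju}M_{ij})=\E(x_{it}x_{ju})\,\E M_{ij}+\E\,\partial\partial'M_{ij}.
\]
Here $\partial$ and $\partial'$ differentiate with respect to $F$ in the directions $\E(x_{it}F)$ and $\E(x_{ju}F)$, which have bounded Frobenius norm. As $M$ is a function of $F/\sqrt T$, the product rule bounds $\|\partial\partial'M\|_2$ by $C/T$ times a fixed polynomial in $\|F\|_2/\sqrt T$ and $\|\widehat\Sigma^{-1}\|_2$. Write $\Gamma[H]=\E FHF^\top/T$. Summing over the $s^2$ pairs $(i,j)$, we conclude that
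\begin{equation}\label{mean}
\E Q(D,E)=\frac{T^2}{N^2}\tr(\Gamma[D]\,\E M)+O\Big\{\frac nT\Big(\frac{s^2}T+\frac Tq\Big)\Big\}.
\end{equation}

By (\ref{quad}), each entry of $\widehat\Sigma$ and of $FEF^\top/T$ has variance $O(1/T)$. Also $\|\Gamma[E]\|_2\le C$ and $\widehat\Sigma^{-1}-I=\widehat\Sigma^{-1}(I-\widehat\Sigma)$. Hence $\|\E M-\Gamma[E]\|_F\le Cs/\sqrt T$. Identify $\Delta_h$ with its leading block. Then (\ref{seam}) gives
\[
\|\Gamma[D_{k,h}]-g(k)\Delta_h\|_F\le\frac{C\sqrt s}T,\qquad g(k)=\frac{(k\wedge k_0-m)(T-k\vee k_0)}{T(T-m)} .
\]
Take $l=k_0$. We have $g(k_0)\ge\gamma^2/2$ and $\gamma n/(2T)\le g(k_0)-g(k)\le n/T$. Therefore
\[
\sum_h\tr(\Gamma[D]\,\E M)\le-\frac{\gamma^3\delta n}{4T}+C\frac nT\frac{s\sqrt\delta}{\sqrt T}+C\frac{\sqrt s}T\Big(\sqrt\delta+\frac s{\sqrt T}\Big).
\]
Both $s^2/T$ and $T/q$ are at most small multiples of $\delta$. With (\ref{mean}), this yields
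\begin{equation}\label{drift}
\E\{\widehat G(k)-\widehat G(k_0)\}\le-c\,\delta|k-k_0|/T\qquad\text{for }|k-k_0|\ge C\sqrt{s/\delta}.
\end{equation}

\emph{Step 3: the fluctuations.} Return to general $k,l$, and condition on $F$. Represent $R$ as a fixed projection conjugated by a Haar rotation of the range of $\Pi$. If a function of $R$ has symmetric Euclidean gradient $H$, its gradient in the rotation has norm at most $2\|RH\|_F$. For $Q(D,E)$,
\[
H=\frac{T^2}{q^2}\Big\{D\mathring RE+E\mathring RD-\frac{\tr(RD)}qE-\frac{\tr(RE)}qD\Big\}.
\]
Use $|\tr(RD)|\le\sqrt q\|RDR\|_F$, $\|RE\|_F\le2\sqrt q$ and $|\tr(RE)|\le q\|RER\|_2$ to obtain
\[
\|RH\|_F\le\frac{CT^2}{q^2}\Big(\|RDR\|_F+\|RER\|_2\|RD\|_F+\frac qT\|D\|_F\Big).
\]
Since $s^2\le CTq$, (\ref{entry}) gives $|\tr(\Pi D)|_8\le C\sqrt{nq}$ and $|\tr(\Pi E)|_8\le C\sqrt{Tq}$. Apply Lemma~\ref{haar} in the range of $\Pi$, and then average over $F$. The $L^8$ norms of $\|RDR\|_F$, $\|RER\|_2$ and $\|RD\|_F$ are at most
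\[
Cq\sqrt n/T,\qquad C\sqrt{q/T},\qquad C\sqrt{qn/T},
\]
respectively. Thus $\big|\|RH\|_F\big|_4\le CT\sqrt n/q$, and (\ref{poin}) on $SO(N)$ gives
\[
\big|Q(D,E)-\E\{Q(D,E)\mid F\}\big|_4\le C\sqrt{Tn}/q .
\]

The right side of (\ref{cond}) has gradient at most $C\|D\|_F$ with respect to $P$. The derivative of $F\mapsto P$ has norm at most $C(\|\widehat\Sigma^{-1}\|_2/T)^{1/2}$. By the Gaussian case of (\ref{poin}), $\E\{Q(D,E)\mid F\}$ deviates from its mean by at most $C\sqrt{n/T}\le C\sqrt{Tn}/q$ in $L^4$.

Together with (\ref{drift}), this shows that Lemma~\ref{loc} applies with $\sigma=C\sqrt T/q$, $\mu=c\delta/T$ and $n_0=C\sqrt{s/\delta}$. The stated bound follows.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{t2}(ii).}
Apply Lemma~\ref{red}. We may assume that $\sqrt{s/\delta}$ is at most a small multiple of $T$, since otherwise the bound is trivial. Then $T$ is large. The number of windows is bounded.

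Fix $j$. The observations used for $G_j$, for $\widehat\Delta_j$ and for $(X_t)_{t\in J_j}$ form three groups at mutual distance at least $\ell-m$. Deleting the covariances between the groups changes the joint covariance by at most $CT^3\exp\{-2(\ell-m)/K\}$ in squared Frobenius norm. Both covariance matrices have eigenvalues in $[1/K,K]$. By the Gaussian divergence formula and Pinsker's inequality, the joint law is within $C\exp(-cT)$ of the product law in total variation. By Lemma~\ref{gram} and Markov's inequality, the eigenvalues of $G_j$ lie in $[c,C]$ except with probability $C\exp(-cT)$.

Each estimate below concerns a single window. At a bounded total cost in risk, we may therefore use the product law and condition on a $G_j$ with eigenvalues in $[c,C]$.

Put $\sigma^2=\delta+d^2/T$. By (\ref{quad}), for any nonrandom list $H$ and weights $a_t$,
\begin{equation}\label{lin}
\Big|\sum_ta_t\langle H,X_t-\E X_t\rangle\Big|_4\le C\|H\|\Big(\sum_ta_t^2\Big)^{1/2}.
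\end{equation}
By (\ref{seam}), $\|\E\widehat\Delta_j\|\le\sqrt\delta+C\sqrt s/T\le C\sqrt\delta$. Applying (\ref{lin}) to an orthonormal basis of lists then gives $\big|\|\widehat\Delta_j\|\big|_4\le C\sigma$.

An increment of $U_j$ over $n$ steps equals $\langle G_j\widehat\Delta_jG_j,V\rangle$, where $V=\sum_ta_tX_t$ with $\sum_ta_t=0$, $|a_t|\le1$ and $\sum_t|a_t|\le2n$. Its centered version is
\[
\langle G_j\widehat\Delta_jG_j,V-\E V\rangle+\langle\widehat\Delta_j-\E\widehat\Delta_j,G_j(\E V)G_j\rangle .
\]
By independence, (\ref{lin}) and (\ref{seam}), its $L^4$ norm is at most
\[
C\sigma\sqrt n+CT^{-1/2}(n\sqrt\delta+\sqrt s)\le C\sigma\sqrt n .
\]

Write $J_j=(a,b]$. If $k_0\in J_j$, then $\E\widehat\Delta_j=\Delta$, and we put $g_j(k)=(k\wedge k_0-a)(b-k\vee k_0)/(b-a)$. Otherwise put $g_j=0$. In both cases (\ref{seam}) gives
\[
\E U_j(k)=\beta_jg_j(k)+O(\sqrt{s\delta}),\qquad\beta_j=\langle G_j\Delta G_j,\Delta\rangle\in[c\delta,C\delta].
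\]
Let $j^*$ be the index with $k_0\in I_{j^*}$. Then $g_{j^*}(k_0)\ge\ell/3$, so $\E U_{j^*}(k_0)\ge3c_2\delta T$ for some $c_2>0$.

Call a window \emph{good} if it contains $k_0$ at distance at least $c_1T$ from both ends. On every other window $g_j\le c_1T$, so $\E U_j(k)\le c_2\delta T$ once $c_1$ is small. A window that is not good can be selected only if $U_{j^*}(k_0)\le2c_2\delta T$, or if $\max_kU_j(k)\ge2c_2\delta T$ on that window. Since $U_j(b)=0$, (\ref{max}) and Chebyshev's inequality bound the probability of each event by $C\sigma^2/(\delta^2T)$. These events contribute at most $C\sigma^2/\delta^2$ to the risk.

On a good window, $g_j(k_0)-g_j(k)\ge c_1|k-k_0|$. By Lemma~\ref{loc}, the maximizer of $U_j$ has expected error at most $C(\sqrt{s/\delta}+\sigma^2/\delta^2)$. Summing over the good windows completes the proof.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{t3}.}
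Take $k=\lceil\gamma T\rceil$ and $k'=\lfloor(1-\gamma)T\rfloor$, so that $(k'-k)/2\ge(1/2-\gamma)T-1$.

In case (i), we may assume that $B$ has full column rank. Change coordinates so that $Z_1=B^\top Z$ is the first block of rows. It has rank $T$ almost surely, and its law is the same under both dates. Lemma~\ref{mask} gives $\tau(Z)=0$, and (\ref{lecam}) applies.

In case (ii), the data matrix has rank $T$ almost surely. Any two $p\times T$ matrices of rank $T$ differ by a nonsingular left factor. An invariant estimator is therefore almost surely equal to one constant, whose distance from $k$ or from $k'$ is at least $(k'-k)/2$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{t1}.}
(i) Deleting the followers from the paired model leaves $v$ independent white-noise series. Apply Theorem~\ref{t3}(i).

(ii) We may assume that $T$, and hence $p$, is large. Use the paired model with $k=\lceil\gamma T\rceil$ and $k'=k+n$. If $w\ge r$, Lemma~\ref{pair} applies with $\theta r=\phi^2\Lambda$.

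If $w<r$, let $Z_1$ consist of all rows except $r-w$ followers. It has $T$ rows and rank $T$, so $\tau(Z)\le\tau(Z_1)$ by Lemma~\ref{mask}. Now $Z_1$ is a paired model in which $(p,r,w)$ is replaced by $(T,w,w)$. Since $T>p/2$, Lemma~\ref{pair} applies to $Z_1$, with $\theta r$ replaced by $\phi^2w^2/T\le2\phi^2\Lambda$.

In both cases $\tau(Z)\le0.1+C\Lambda\sqrt{n/T}$. Take $n=\lfloor cT\min(1,\Lambda^{-2})\rfloor$, with $c$ so small that $k'\le(1-\gamma)T$ and $\tau(Z)\le1/2$. If $n=0$, the claim is trivial. Otherwise (\ref{lecam}) gives $\mathcal R\ge n/4$.

(iii) We may assume that $\Lambda\ge C_1$ for a large constant $C_1$, so that $w\ge2$. With $d=p\wedge(v+\lceil w/2\rceil)$, we have $q\ge w/3$. By (\ref{inter}), $\delta_d\ge\rho^2(w\wedge r)/2$. Note also that $r\le p/2\le v<T$. Let $\epsilon'\le\gamma$ be a small constant.

Suppose first that $w\ge\epsilon'T$. Then $d\le(1-\epsilon'/3)T$ and $w\wedge r\ge\epsilon'r$, so $1/\delta_d$ and $s/\delta_d$ are bounded. Moreover,
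\[
\frac{d^2}{T\delta_d^2}\le\frac{Cw^2}{T\Lambda^2}\le\frac{CT}{\Lambda^2}.
\]
Theorem~\ref{t2}(ii) gives the result.

Suppose next that $w<\epsilon'T$. Then $T\le2p$, so $T^3/(q\delta_d)^2\le CT/\Lambda^2$. The hypothesis of Theorem~\ref{t2}(i) holds as soon as $r^2/(w\wedge r)$ is at most a small multiple of $T$. It remains to check this and to bound $\sqrt{s/\delta_d}\le C\sqrt{r/(w\wedge r)}$.

If $w\ge\epsilon r$, the latter quantity is bounded, and $r^2/(w\wedge r)\le\epsilon'T/\epsilon^2$. It suffices to take $\epsilon'$ small. In the remaining case $w<r\le p^{3/4}$, so $w=\sqrt{\Lambda p}$ and
\[
\frac{r^2}w\le\frac p{\sqrt\Lambda}\le\frac{2T}{\sqrt{C_1}},\qquad
\sqrt{\frac rw}\le\Big(\frac rw\Big)^4\le\frac p{\Lambda^2}\le\frac{2T}{\Lambda^2}.
\]
It suffices to take $C_1$ large.\qed

\end{document}
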